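# Active Statistical Inference Beyond Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference uses a machine learning model to decide which labels to collect. Its central limit theorem covers M-estimation with convex, differentiable losses. We prove a central limit theorem that requires neither convexity nor continuity of the loss. It applies to targets such as the best linear classifier and the best split of a regression tree, whose usual estimators converge at the cube-root rate to non-Gaussian limits. With $n_b$ labels chosen from a large enough pool, we obtain the rate $n_b^{-1/2}$, a Gaussian limit and valid confidence intervals. For smooth losses we recover the covariance of Zrnic and Candès. We also prove a converse. For bounded losses and noisy discrete labels, it shows that our conditions on the loss and the pool size are necessary as well as sufficient for this rate. For linear classification, the oracle version of our sampling rule attains the smallest possible asymptotic variance.

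## 1 Introduction

Many studies have far more unlabeled records than they can afford to label. Active inference, introduced by Zrnic and Candès [1], spends the labeling budget where a predictive model is unsure and corrects for the selection by reweighting. Its main theorem says that the resulting M-estimator is asymptotically normal, however inaccurate the model is.

That theorem needs a convex, differentiable loss with a square-integrable Lipschitz constant. This excludes many targets that define a decision, such as the diagnostic cutoff that misclassifies the fewest patients. Their losses jump as the parameter moves. With $n_b$ uniformly sampled labels, the loss minimizer has error of order $n_b^{-1/3}$ and a non-Gaussian limit [10, 11]. For which losses can a careful choice of labels restore the usual rate and the usual intervals?

We show that the answer depends on two quantities. Suppose the population loss has a positive-definite Hessian at its minimizer $\theta^*$, and the pool has $n\asymp n_b^{2-\kappa/2}$ points for some $\kappa\in(0,2]$. The conditions are

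$$
\mathbb E\big[\operatorname{sd}(\ell_\theta-\ell_{\theta^*}\mid X)\big]=O(\|\theta-\theta^*\|),\qquad
\mathbb E\big[(\ell_\theta-\ell_{\theta^*})^2\big]=O(\|\theta-\theta^*\|^{\kappa}). \tag{1}
$$

When the budget is proportional to the pool, $\kappa=2$ and (1) is a Lipschitz condition in $L^2$, as in [1]. With a larger pool, the Lipschitz requirement is only in $L^1$ over the features. The zero–one loss satisfies (1) with $\kappa=1$.

Theorem 1 gives a central limit theorem under a version of (1) stated for a given model and uncertainty measure. Theorem 2 allows the model to be fine-tuned. Theorem 3 shows that, for bounded losses, no procedure attains the rate $n_b^{-1/2}$ locally uniformly unless (1) holds. In [1], active sampling improves the variance by a constant factor. Here it improves the rate of convergence.

## 2 Problem description

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. from $P$. We see all the features and may collect $n_{\rm lab}$ labels, subject to $\mathbb E[n_{\rm lab}]\le n_b\le n$. Write $\rho=n_b/n$. Limits are taken as $n_b\to\infty$.

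For a measurable loss $\ell_\theta(x,y)$ with $\theta\in\mathbb R^d$ and $d$ fixed, the target is

$$\theta^*=\arg\min_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\mathbb E[\ell_\theta(X,Y)],$$

which we assume is interior to $\Theta$. A black-box model $f$ supplies a predicted loss $\ell^f_\theta(x)$. This can be $\ell_\theta(x,f(x))$, or the average of $\ell_\theta(x,\cdot)$ under a predicted label distribution.

**Example 1 (Smooth losses).** In [1] the loss is convex and differentiable at $\theta^*$. Near $\theta^*$, both $\ell_\theta$ and $\ell^f_\theta$ are $B(x,y)$-Lipschitz in $\theta$, with $\mathbb E[B^2]<\infty$, and $H=\nabla^2L(\theta^*)\succ0$. Labels are collected with indicators $\xi\sim\mathrm{Bern}(\pi(X))$. Theorem 1 of [1] gives $\sqrt n(\hat\theta-\theta^*)\to\mathcal N(0,\Sigma_*)$ in distribution, where

$$\Sigma_*=H^{-1}\operatorname{Var}\Big(\nabla\ell^f_{\theta^*}+(\nabla\ell_{\theta^*}-\nabla\ell^f_{\theta^*})\frac{\xi}{\pi(X)}\Big)H^{-1}. \tag{2}$$

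**Example 2 (Linear classification).** Let $Y\in\{0,1\}$ and $X=(S,X')$, where the real score $S$ has a bounded density given $X'$. Let $Z\in\mathbb R^d$ be a bounded function of $X'$. The zero–one loss is $\ell_\theta=Y+(1-2Y)\mathbf 1\{S>Z^\top\theta\}$. We do not assume that the Bayes classifier is linear.

**Example 3 (Regression split).** Let $Y$ be bounded and let the feature $S$ have a bounded density. The best single split minimizes the expectation of $(Y-\theta_1\mathbf 1\{S\le\theta_3\}-\theta_2\mathbf 1\{S>\theta_3\})^2$.

## 3 Related work

Active inference [1] builds on prediction-powered inference [2] and augmented inverse propensity weighting [3]. It has since been extended to robust and optimized sampling rules [4, 5], multiwave sampling [6], fixed-size designs [7] and U-statistics [8]. Leiner et al. [9] treat smooth functionals of M-estimands under general adaptive sampling. To our knowledge, all these results concern targets with a square-integrable influence function, which Examples 2 and 3 lack.

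Cube-root limits for such targets are due to Kim and Pollard [10]; see [11] for splits. Smoothing the loss or differentiating it numerically restores normality, but at a rate slower than the square-root rate [12, 13, 14].

Adaptive sampling is known to speed up threshold estimation. In one dimension, when the experimenter can choose the covariate, square-root rates and normal limits are available through stochastic approximation [15] and two-stage designs [16]. Mallik et al. [17] develop limit theory for multistage M-estimators with accelerated rates. The closest work in the pool setting is by Duan and Ning [18]. For sparse linear thresholds they bound the estimation error at the parametric rate under Hölder conditions, and at a nearly parametric rate at the lowest smoothness. We work in fixed dimension, but treat general losses and obtain limit laws, confidence intervals, and necessary and sufficient conditions.

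Several of our tools are borrowed. Finite differences of noisy losses go back to Kiefer and Wolfowitz [19]. Sampling in proportion to loss differences on a shrinking set of hypotheses is the idea of importance-weighted active learning [20], which gives excess-risk bounds; see also [21]. Our converse uses the Hellinger-modulus viewpoint of Donoho and Liu [22].

## 4 Warm-up: active inference for a threshold

Take Example 2 with $Z=1$ and $S$ uniform on $[0,1]$. The loss has derivative zero almost everywhere, so its gradient tells us nothing. Consider instead

$$D=\frac{\ell_{\theta+\delta}-\ell_{\theta-\delta}}{2\delta}=(2Y-1)\frac{\mathbf 1\{\theta-\delta<S\le\theta+\delta\}}{2\delta}.$$

Its mean is close to $H(\theta-\theta^*)$. Estimating this mean and taking a Newton step therefore estimates $\theta^*$.

Under uniform sampling the variance is about $\mathbb E[D^2]/n_b=1/(2\delta n_b)$, which blows up as $\delta$ shrinks. If all labels are spent inside the window, the variance is about $(\mathbb E|D|)^2/n_b=1/n_b$ for every $\delta$. We only need the window to hold enough points, that is, $n\delta\gtrsim n_b$. The choice $\delta\asymp n_b^{-1/2}$ makes the bias negligible and calls for $n\gtrsim n_b^{3/2}$.

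It remains to place the window without knowing $\theta^*$. We do this by repeated halving.

## 5 Active inference in batches

**Assumptions.** We let the uncertainty measure depend on the two parameters being compared. For $\theta,\theta'$, write

$$\Delta=\ell_\theta(X,Y)-\ell_{\theta'}(X,Y),\qquad R=\Delta-\big(\ell^f_\theta(X)-\ell^f_{\theta'}(X)\big).$$

The user supplies $u=u(X;\theta,\theta')\ge0$ as a guess of $|R|$. We use the convention $0/0=0$. Fix constants $C<\infty$, $r_0\in(0,1]$ and $\kappa\in(0,2]$.

**Assumption 1 (Curvature).** For a symmetric $H$ with eigenvalues in $[1/C,C]$ and all $\|t\|\le r_0$,

$$\big|L(\theta^*+t)-L(\theta^*)-\tfrac12t^\top Ht\big|\le\|t\|^2\omega(\|t\|),\qquad \omega(0+)=0.$$

By enlarging $\omega$, we take it to be concave and nondecreasing, with $\omega(r)\ge r$ on $[0,1]$. For a fixed $P$, the assumption holds whenever $L$ has a positive-definite Hessian at $\theta^*$.

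**Assumption 2 (Sensitivity).** For all $0<r\le r_0$ and all $\theta,\theta'$ within distance $r$ of $\theta^*$,

$$\mathbb E[u]\le Cr,\qquad \mathbb E[R^2/u]\le Cr,\qquad \mathbb E[\Delta^2]\le Cr^\kappa .$$

**Assumption 3 (Tails).** As $M\to\infty$, uniformly over the same $r,\theta,\theta'$,

$$\frac{\mathbb E[u\mathbf 1\{u>M\}]}{r}+\frac{\mathbb E[(R^2/u)\mathbf 1\{|R|>Mu\}]}{r}+\frac{\mathbb E[\Delta^2\mathbf 1\{|\Delta|>M\}]}{r^\kappa}\to0.$$

For bounded losses there is a default choice:

$$u(x;\theta,\theta')=\sup_{y,y'}\big|(\ell_\theta-\ell_{\theta'})(x,y)-(\ell_\theta-\ell_{\theta'})(x,y')\big|. \tag{3}$$

With it, $|R|\le u$ for every model. Assumption 3 is then automatic, and Assumption 2 places no condition on the model. In Examples 2 and 3, locally, both $u$ and $|\Delta|$ are at most a constant times $\|\theta-\theta'\|$ plus a constant times the indicator of an event of probability $O(r)$. Assumption 2 therefore holds with $\kappa=1$.

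**One round.** A round has a center $\theta$, a step $\eta$ and at most $d$ directions $v_j$. Define

$$D_j=\frac{\ell_{\theta+\eta v_j}-\ell_{\theta-\eta v_j}}{2\eta},\qquad a(x)=\sum_j\frac{u(x;\theta+\eta v_j,\theta-\eta v_j)}{2\eta},$$

and define $D^f_j$ in the same way from $\ell^f$. A round with budget $q$ takes $\lceil q/\rho\rceil$ unused points. Let $\bar a$ be the average of $a$ over these points. We draw independent labeling decisions $\xi_i\sim\mathrm{Bern}(\pi_i)$ and return the average $\hat D$ of the vectors

$$W_i=D^f(X_i)+\big(D(X_i,Y_i)-D^f(X_i)\big)\frac{\xi_i}{\pi_i},\qquad \pi_i=\min\Big\{1,\frac{\rho\,a(X_i)}{\bar a}\Big\}. \tag{4}$$

This is the active mean estimator of [1], applied to $D$.

**Algorithm 1.** The inputs are an integer $m\le n_b/4$, a step $\delta$ and a set $J$ of target coordinates. Put $\lambda=m^{-1/(d+5)}$ and $K=\lceil\log_2(\lambda\sqrt m)\rceil$.

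1. *Start.* Set aside $\lceil m/\rho\rceil$ points, label the first $m$, and compute a rough estimate $\theta^{(K)}$.
2. *Estimate the curvature.* For each $l\le d$, run two rounds with centers $\theta^{(K)}\pm\lambda e_l$, budget $m/(2d)$, step $\lambda$ and directions $e_1,\dots,e_d$. Column $l$ of $\tilde H$ is the difference of the two outputs divided by $2\lambda$. Let $v_j^\top$ be row $j$ of $\tilde H^{-1}$, or of the identity if $\tilde H$ is singular.
3. *Halve the window.* For $k=K,\dots,1$, run a round with center $\theta^{(k)}$, budget $m2^{-k}$, step $\max\{\delta,2^k/\sqrt m\}$ and directions $v_1,\dots,v_d$. Set $\theta^{(k-1)}=\theta^{(k)}-\hat D$.
4. *Estimate.* Run a round on all $N$ remaining points, with center $\theta^{(0)}$, step $\delta$ and directions $(v_j)_{j\in J}$. Return $\hat\theta_J=\theta^{(0)}_J-\hat D$.

Each step labels at most a fraction $\rho$ of its points in expectation, so $\mathbb E[n_{\rm lab}]\le n_b$. Also $N\ge n(1-3m/n_b)-O(\log n_b)$.

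We call Steps 1–3 the *pilot*. Let $W^\circ$ be the increment (4) of the last round with $\bar a$ replaced by $\mathbb E[a]$, and set $V_n=(n_b/N)\operatorname{Var}(W^\circ)$. Both moments are conditional on the pilot. Let $\hat V$ be $n_b/N$ times the empirical covariance of the $W_i$ in the last round.

**Theorem 1 (CLT without smoothness of the loss).** *Suppose Assumptions 1 and 2 hold, $\theta^{(K)}-\theta^*=o_P(\lambda)$, and*

$$\delta\ge m^{-1/2},\qquad \delta\,\omega(\delta)+\frac{\omega(\lambda)}{\sqrt m}=o(n_b^{-1/2}),\qquad \rho=O(\delta^{2-\kappa}). \tag{5}$$

*(a) Then $\sqrt{n_b}(\hat\theta_J-\theta^*_J)=O_P(1)$ and $V_n=O_P(1)$.*

*(b) Suppose also that Assumption 3 holds and $m=o(n)$. Then $\hat V-V_n\to0$ in probability. If $V_n\to V_*$ in probability for a constant matrix $V_*$, then*

$$\sqrt{n_b}(\hat\theta_J-\theta^*_J)\xrightarrow{d}\mathcal N(0,V_*).$$

*Whether or not $V_n$ converges, if $1/V_{n,jj}=O_P(1)$, then $\mathcal C_\alpha=\big(\hat\theta_j\pm z_{1-\alpha/2}(\hat V_{jj}/n_b)^{1/2}\big)$ satisfies $\mathbb P(\theta_j^*\in\mathcal C_\alpha)\to1-\alpha$.*

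*The distribution may vary with $n_b$, provided the assumptions hold uniformly.*

Two choices of tuning satisfy (5).

- The *default* is $m=\lfloor n_b/4\rfloor$ and $\delta=m^{-1/2}$. It works for every $\omega$ once $n\gtrsim n_b^{2-\kappa/2}$, and it uses no unknown constants.
- Suppose $\kappa<2$ and $\omega(r)=Cr^{\beta-1}$ with $\beta\in(1,2]$. Then $m=\lfloor n_b/\log n_b\rfloor$ and $\delta=\max\{m^{-1/2},\rho^{1/(2-\kappa)}\}$ work once $n\gg n_b^{1+(2-\kappa)/(2\beta)}$.

For Examples 2 and 3, a pool of order $n_b^{3/2}$ thus suffices under Assumption 1. If $L$ has bounded third derivatives, $n\gg n_b^{5/4}$ suffices. The condition $m=o(n)$ follows from (5) when $\kappa<2$.

The condition on $\theta^{(K)}$ plays the role of the consistency assumption in [1], and a grid search meets it. Suppose $\Theta$ is compact, $\theta^*$ is a well-separated minimizer, and $\sup_\Theta\mathbb E(\ell_\theta-\ell_{\theta^*})^2<\infty$. Minimize the empirical loss over a $\gamma$-net of size $O(\gamma^{-d})$, with $\gamma=m^{-1/(d+4)}$. By Chebyshev's inequality, all empirical means of $\ell_\theta-\ell_{\theta^*}$ on the net are accurate to $O_P((\gamma^{-d}/m)^{1/2})=O_P(\gamma^2)$. Assumption 1 then gives an error of $O_P(\gamma)=o_P(\lambda)$.

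For smooth losses, the added generality costs nothing asymptotically.

**Corollary 1.** *In Example 1, let $\rho\to\rho_*>0$ and $u(x;\theta,\theta')=\|\theta-\theta'\|u_0(x)$, where $\mathbb E[u_0]$ and $\mathbb E[B^2/u_0]$ are finite. Start from the ordinary M-estimator, take $\delta=m^{-1/2}$, and let $m/n_b\to0$ slowly enough for (5) to hold. Then $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_*)$, with $\Sigma_*$ as in (2) for $\pi=\min\{1,\rho_*u_0/\mathbb E[u_0]\}$.*

The condition $\mathbb E[B^2/u_0]<\infty$ holds whenever the rule is mixed with the uniform rule, as in the algorithms of [1].

## 6 Sequential active inference

The last round can also be run one point at a time, with fine-tuning. Let $\mathcal F_t$ be generated by the pilot and the observations on the first $t$ remaining points. Let the model $f_t$ and the rule $\pi_t$ be $\mathcal F_{t-1}$-measurable, with $D=D^{f_t}$ almost surely where $\pi_t=0$. Define $W_t$ as in (4), using $f_t$ and $\pi_t(X_t)$, and set $\hat\theta_J=\theta_J^{(0)}-N^{-1}\sum_tW_t$.

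**Theorem 2 (Sequential CLT).** *Assume the hypotheses of Theorem 1(a). Put $U_t=\sqrt{n_b}\,(W_t-\mathbb E[D\mid\mathcal F_0])/N$. Suppose that, in probability,*

$$\sum_t\operatorname{Var}(U_t\mid\mathcal F_{t-1})\to V_*,\qquad \sum_t\mathbb E\big[\|U_t\|^2\mathbf 1\{\|U_t\|>\epsilon\}\mid\mathcal F_{t-1}\big]\to0\quad\text{for all }\epsilon>0,$$

*where $V_*$ is constant. Then $\sqrt{n_b}(\hat\theta_J-\theta_J^*)\xrightarrow{d}\mathcal N(0,V_*)$.*

These are the variance and Lindeberg conditions of [1, Theorem 2], with differences in place of gradients.

## 7 Necessity of the conditions

In this section a *procedure* sees all the features and queries labels in any adaptive, possibly randomized order, with $\mathbb E[n_{\rm lab}]\le n_b$. It may return any estimate.

At a single distribution, a constant guess can be perfect. We therefore ask that the rate survive perturbations too small to detect. Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Call a sequence $Q=Q_{n_b}\ll P$ *local* if one of the following holds:

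- (I) $Q_X=P_X$ and $\sup_xh^2(P_{Y|x},Q_{Y|x})=o(1/n_b)$;
- (II) $h^2(P,Q)=o(1/n)$.

A procedure is *locally $\sqrt{n_b}$-consistent* if $\operatorname{dist}(\hat\theta,\arg\min_\Theta L_Q)=O_Q(n_b^{-1/2})$ along every local sequence, where $L_Q(\theta)=\mathbb E_Q[\ell_\theta]$.

**Theorem 3 (Characterization).** *Let $|\ell|\le1$, let $\Theta$ be compact, and let $\theta\mapsto\ell_\theta$ be continuous in $L^2(P)$. Suppose $\theta^*$ is the unique minimizer and Assumption 1 holds. Let $n\asymp n_b^{2-\kappa/2}$ with $\kappa\in(0,2]$.*

*(a) If some procedure is locally $\sqrt{n_b}$-consistent, then (1) holds.*

*(b) Suppose $Y$ takes finitely many values, with conditional probabilities bounded away from zero. If (1) holds, then Assumptions 2 and 3 hold for the uncertainty (3) and every model. Algorithm 1, with the grid start and default tuning, is then locally $\sqrt{n_b}$-consistent.*

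The procedure in (b) does not depend on $P$. Part (a) with $\kappa=2$ shows that an $L^2$-Lipschitz condition is unavoidable for bounded losses in the proportional regime of [1]. It also shows that jumps in the label behave differently from jumps in the features. For the modal-interval loss $-\mathbf 1\{|y-\theta|\le1\}$, with $Y$ independent of $X$ and having a positive continuous density, the first quantity in (1) is of order $|\theta-\theta^*|^{1/2}$.

Extra smoothness of $L$ lowers the pool size needed in Theorem 1. The next result shows that the resulting exponent is also sharp, and that a single batch is not enough. Its proof is a standard two-point argument; compare [13].

For $\beta\in(1,2]$, let $\mathcal P_\beta$ consist of the threshold models of Section 4 with $X=S$ whose regression function $\mu(s)=\mathbb P(Y=1\mid S=s)$ takes values in $[\frac1{16},\frac{15}{16}]$, crosses $\frac12$ in $[\frac18,\frac78]$, and satisfies

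$$\tfrac14\le\mu'\le1,\qquad|\mu'(s)-\mu'(s')|\le|s-s'|^{\beta-1}.$$

**Proposition 1.** *There is $c>0$ such that, for large $n_b$, every procedure errs by at least $c\,n^{-\beta/(2\beta+1)}$ with probability at least $c$ under some $P\in\mathcal P_\beta$. If the procedure selects all its points before seeing any label, the same holds with $n_b$ in place of $n$.*

The rate $n_b^{-1/2}$ on $\mathcal P_\beta$ therefore requires adaptivity and $n\gtrsim n_b^{1+1/(2\beta)}$. Theorem 1 attains it whenever $n\gg n_b^{1+1/(2\beta)}$.

## 8 Choosing the sampling rule

**Oracle rule.** For one target coordinate, label sampling contributes at most $(n/N)\,\mathbb E[u]\,\mathbb E[R^2/u]/(2\delta)^2$ to $V_n$. By Cauchy–Schwarz, this bound is smallest for $\ell^f_\theta=\mathbb E[\ell_\theta\mid X]$ and $u=\operatorname{sd}(\Delta\mid X)$. With these choices, Assumption 2 is equivalent to (1).

**Linear classification.** In Example 2, let $p(s\mid x')$ be the conditional density of $S$, let $\mu=\mathbb P(Y=1\mid X)$, and let $\sigma^2=\mu(1-\mu)$. Assume the following:

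- $p$, $\mu$ and their first two derivatives in $s$ are bounded, and $\sigma$ is bounded away from zero;
- $\Theta$ is compact, $\theta^*$ is the unique minimizer, and $H\succ0$.

Fix a coordinate $j$ and put $v_*=H^{-1}e_j$. Define a measure $\nu$ on the decision boundary by

$$\int g\,d\nu=\mathbb E\big[|Z^\top v_*|\;p(Z^\top\theta^*\mid X')\;g(Z^\top\theta^*,X')\big].$$

Let $f\in[0,1]$, and let $u_0$ be bounded away from zero and infinity, both continuous in $s$. Take $u=u_0(x)$ where the two classifiers disagree and $u=0$ elsewhere.

**Proposition 2 (Efficiency).** *Let $n\gg n_b^{5/4}$. Run Algorithm 1 with the grid start, $J=\{j\}$, $m=\lfloor n_b/\log n_b\rfloor$ and $\max\{\rho,m^{-1/2}\}\ll\delta\ll n_b^{-1/4}$. Then $\sqrt{n_b}(\hat\theta_j-\theta_j^*)\xrightarrow{d}\mathcal N(0,V_*)$, where*

$$V_*=4\int u_0\,d\nu\int\frac{\sigma^2+(\mu-f)^2}{u_0}\,d\nu .$$

*The same limit holds, centered at the new target, when $\mu$ is replaced by $\mu+n_b^{-1/2}\sigma\operatorname{sign}(Z^\top v_*)$. Any procedure with a common limit $\mathcal N(0,V)$ in these two cases has*

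$$V\ge4\Big(\int\sigma\,d\nu\Big)^2.$$

The bound is attained when $f=\mu$ and $u_0=\sigma$ on the boundary, so the model needs to be accurate only there. If $\mu=\frac12$ on the boundary, the constants $f=\frac12$ and $u_0=1$ are already optimal.

All our guarantees are asymptotic and for fixed $d$. We have not studied finite-sample performance.

## Appendix A: Proofs

Within a round, expectations are conditional on all earlier rounds. Constants may change from line to line, and $C_\Lambda$ may also depend on $\Lambda$.

Write $G=D-D^f$, so that $W=D+(\xi/\pi-1)G$. By Assumption 2, $G=0$ almost surely where $a=0$. Such points contribute nothing to the sampling error.

### A.1 Two lemmas

**Lemma 1 (One round).** *Suppose Assumptions 1 and 2 and (5) hold. Consider a round on $N'$ points with $\rho N'\ge1$ and step $\eta\ge\delta$. Suppose all $\theta\pm\eta v_j$ lie within $\Lambda\eta\le r_0$ of $\theta^*$, where $\Lambda\ge1$. Then*

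$$|\mathbb E[D_j]-v_j^\top H(\theta-\theta^*)|\le\Lambda^3\eta\,\omega(\eta),\qquad \mathbb E\|\hat D-\mathbb E[D]\|^2\le\frac{C_\Lambda}{\rho N'}.$$

*Proof.* Apply Assumption 1 at $\theta\pm\eta v_j$. The quadratic terms contribute exactly $v_j^\top H(\theta-\theta^*)$ to $\mathbb E[D_j]$. Each remainder is at most $\Lambda^2\eta^2\omega(\Lambda\eta)$, and $\omega(\Lambda\eta)\le\Lambda\omega(\eta)$ by concavity. This proves the first bound.

Assumption 2 with $r=\Lambda\eta$, together with $\rho\eta^{\kappa-2}\le\rho\delta^{\kappa-2}=O(1)$, gives

$$\mathbb E[a]\le C_\Lambda,\qquad\mathbb E[\|G\|^2/a]\le C_\Lambda,\qquad\rho\,\mathbb E\|D\|^2\le C_\Lambda. \tag{6}$$

Given the data, the terms $(\xi_i/\pi_i-1)G_i$ are independent and centered. Hence

$$\mathbb E\|\hat D-\mathbb E[D]\|^2\le\frac{\mathbb E\|D\|^2}{N'}+\frac1{N'^2}\sum_i\mathbb E\Big[\|G_i\|^2\Big(\frac1{\pi_i}-1\Big)\Big].$$

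Since $\rho N'\ge1$,

$$\frac1{\pi_i}-1=\Big(\frac{\sum_la(X_l)}{\rho N'a(X_i)}-1\Big)_+\le\frac{\sum_{l\ne i}a(X_l)}{\rho N'a(X_i)}.$$

By independence, the second term is at most $\mathbb E[a]\,\mathbb E[\|G\|^2/a]/(\rho N')$. Now apply (6). ∎

**Lemma 2 (Linearization).** *Under the hypotheses of Theorem 1(a), we have $\tilde H-H=O_P(\omega(\lambda))$ and $\theta^{(0)}-\theta^*=O_P(m^{-1/2})$. In the last round,*

$$\theta^{(0)}_J-\mathbb E[D]=\theta_J^*+o_P(n_b^{-1/2}). \tag{7}$$

*Proof.* By (5), $m\to\infty$ and eventually $\delta^2\le\delta\omega(\delta)=o(n_b^{-1/2})$. Since $\lambda\ge n_b^{-1/6}$, eventually $\delta\le\lambda$.

With probability tending to one, Lemma 1 applies to Step 2 with $\Lambda=3$. The outputs there equal

$$H(\theta^{(K)}\pm\lambda e_l-\theta^*)+O_P(\lambda\omega(\lambda)+m^{-1/2}).$$

Since $m^{-1/2}\le\lambda^2\le\lambda\omega(\lambda)$, the claim about $\tilde H$ follows.

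Put $r_k=2^k/\sqrt m$, $\eta_k=\max\{\delta,r_k\}$ and $t_k=\theta^{(k)}-\theta^*$. Note that $\lambda\le r_K<2\lambda$. With probability tending to one,

$$\|I-\tilde H^{-1}H\|\le\tfrac18,\qquad\|\tilde H^{-1}\|\le C,\qquad\|t_K\|\le r_K,$$

and we work on this event. Round $k$ of Step 3 gives

$$t_{k-1}=(I-\tilde H^{-1}H)t_k-\big(\mathbb E[D]-\tilde H^{-1}Ht_k\big)-\big(\hat D-\mathbb E[D]\big). \tag{8}$$

Suppose $\|t_k\|\le r_k$. The budget satisfies $m2^{-k}\ge\sqrt m/(2\lambda)\ge1$, so Lemma 1 applies with a fixed $\Lambda$. We bound the three terms of (8) in turn.

- The first has norm at most $r_k/8$.
- The second has norm at most $C\eta_k\omega(\eta_k)\le C(r_k\omega(2\lambda)+\delta\omega(\delta))$. For large $n_b$, this is at most $r_k/8$ for all $k$ at once.
- By Chebyshev's inequality, the third exceeds $r_k/4$ in norm with probability at most $C/(m2^{-k}r_k^2)=C2^{-k}$.

Thus $\|t_{k-1}\|\le r_{k-1}$ except with probability $C2^{-k}$. For every fixed $k_0$, a union bound gives

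$$\mathbb P(\|t_{k_0}\|>2^{k_0}m^{-1/2})\le C2^{-k_0}+o(1).$$

Only $k_0$ rounds remain. If $k\le k_0$ and $\|t_k\|\le Mm^{-1/2}$, then Lemma 1 applies with $\Lambda=M+C$, and (8) gives $t_{k-1}=O_P(m^{-1/2})$. Applying this $k_0$ times shows that $\sqrt m\,t_0$ is tight outside an event of probability $C2^{-k_0}+o(1)$. Since $k_0$ is arbitrary, $t_0=O_P(m^{-1/2})$.

Finally, $t_0=O_P(\delta)$, so Lemma 1 applies to the last round with $\Lambda=O_P(1)$. It gives

$$\theta_J^{(0)}-\mathbb E[D]-\theta_J^*=\big((I-\tilde H^{-1}H)t_0\big)_J+O_P(\delta\omega(\delta)).$$

The right side is $O_P(\omega(\lambda)m^{-1/2}+\delta\omega(\delta))$, and (5) yields (7). ∎

### A.2 Proof of Theorem 1

By (7),

$$\hat\theta_J-\theta_J^*=-(\hat D-\mathbb E[D])+o_P(n_b^{-1/2}). \tag{9}$$

Let $E_\Lambda$ be the event that all $\theta^{(0)}\pm\delta v_j$ lie within $\Lambda\delta$ of $\theta^*$. By Lemma 2, $\liminf\mathbb P(E_\Lambda)\to1$ as $\Lambda\to\infty$. It therefore suffices to analyze $\hat D$ conditionally, along an arbitrary sequence of pilot outcomes in $E_\Lambda$, with $\Lambda$ fixed. Note that $n_b/N\asymp\rho$.

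Let $\pi^\circ=\min\{1,\rho a/\mathbb E[a]\}$. By (6),

$$\rho\,\mathbb E\|W^\circ\|^2\le\rho\,\mathbb E\|D\|^2+\mathbb E[a]\,\mathbb E[\|G\|^2/a]\le C_\Lambda.$$

Together with Lemma 1 and (9), this proves (a). We prove (b) in three steps.

*Replacing $\bar a$ by its mean.* Let $u_j$, $R_j$ and $\Delta_j$ correspond to the pair $\theta^{(0)}\pm\delta v_j$. Split each summand $u_j/(2\delta)$ of $a$ according to whether $u_j\le M$. The sample mean of the bounded part has variance at most $C_\Lambda M/(N\delta)\to0$. By Assumption 3, the other part has uniformly small mean for large $M$. Hence $\bar a-\mathbb E[a]=o_P(1)$.

Generate $\xi_i$ and $\xi_i^\circ\sim\mathrm{Bern}(\pi_i^\circ)$ from one uniform variable per point. Given the data, the differences $W_i-W_i^\circ$ are independent and centered, with second moments

$$\|G_i\|^2\Big|\frac1{\pi_i}-\frac1{\pi_i^\circ}\Big|\le\frac{\|G_i\|^2}{a(X_i)}\cdot\frac{|\bar a-\mathbb E[a]|}{\rho}.$$

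By (6), $n_b/N^2$ times the sum of these moments is $o_P(1)$. Consequently,

$$\frac{\sqrt{n_b}}N\sum_i(W_i-W_i^\circ)=o_P(1),\qquad\frac{n_b}{N^2}\sum_i\|W_i-W_i^\circ\|^2=o_P(1). \tag{10}$$

*The Lindeberg condition.* The $W_i^\circ$ are i.i.d. We claim that, for every $\epsilon>0$ and $T=\epsilon N/\sqrt{n_b}$,

$$\rho\,\mathbb E[\|W^\circ\|^2\mathbf 1\{\|W^\circ\|>T\}]\to0. \tag{11}$$

This property is preserved under finite sums. It is therefore enough to check it for each $D_j$ and each $(\xi^\circ/\pi^\circ-1)G_j$.

For $D_j$, the expression equals $\rho(2\delta)^{-2}\mathbb E[\Delta_j^2\mathbf 1\{|\Delta_j|>2\delta T\}]$. Here $\delta T\gtrsim n/\sqrt{mn_b}\ge\sqrt{n/m}\to\infty$. By Assumption 3, the expression is $o(\rho\delta^{\kappa-2})=o(1)$.

The second variable vanishes where $\pi^\circ=1$. Elsewhere its absolute value is at most $|G_j|/\pi^\circ\le C_\Lambda|R_j|/(\rho u_j)$. It can thus exceed $T$ only if $|R_j|>Mu_j$, where $M=\rho T/C_\Lambda\asymp\sqrt{n_b}$. Its contribution is at most

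$$\frac{\mathbb E[a]}{2\delta}\,\mathbb E\big[(R_j^2/u_j)\mathbf 1\{|R_j|>Mu_j\}\big],$$

which tends to zero by Assumption 3. This proves (11).

*Conclusion.* On $E_\Lambda$ we have $\|v_j\|\le\Lambda$ and $\|\theta^{(0)}-\theta^*\|\le\Lambda\delta$, so Lemma 1 gives $\mathbb E[D]\to0$. Centering therefore does not affect (11). Along any subsequence on which the bounded matrices $V_n$ converge to some $V$, the Lindeberg–Feller theorem and (10) give

$$\sqrt{n_b}(\hat D-\mathbb E[D])\xrightarrow{d}\mathcal N(0,V).$$

Next, truncate $W_i^\circ$ at norm $T$. After truncation, each entry of $(n_b/N^2)\sum_iW_i^\circ W_i^{\circ\top}$ has variance at most $C_\Lambda\epsilon^2$. By (11), the discarded part tends to zero in $L^1$. Since $\epsilon$ is arbitrary, this matrix differs from its mean by $o_P(1)$. With (10), Cauchy–Schwarz and $\hat D=o_P(1)$, we obtain $\hat V-V_n=o_P(1)$.

Both distributional claims now follow from (9) and Slutsky's theorem. For the coverage claim, we also restrict to pilot outcomes with $V_{n,jj}\ge1/\Lambda$. The studentized statistic then has limit $\mathcal N(0,1)$ along every such subsequence. ∎

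### A.3 Proofs of Corollary 1 and Theorem 2

In Corollary 1, $|\Delta|\le B\|\theta-\theta'\|$ and $|R|\le2B\|\theta-\theta'\|$. This gives Assumption 2 with $\kappa=2$, and Assumption 3 follows by dominated convergence. The ordinary M-estimator is consistent by convexity, and hence has error $O_P(m^{-1/2})$ [23, Theorem 5.23].

Since $a\propto u_0$, we have $\pi^\circ\to\pi$ and $1/\pi^\circ\le1+C/u_0$. Consider pilot outcomes with $\theta^{(0)}-\theta^*=O(\delta)$ and $\tilde H\to H$. Differentiability at $\theta^*$ gives $D\to H^{-1}\nabla\ell_{\theta^*}$ and $D^f\to H^{-1}\nabla\ell^f_{\theta^*}$ pointwise. Both are dominated by a multiple of $B$, so $\operatorname{Var}(W^\circ)\to\Sigma_*$. By Lemma 2 and $N/n\to1$, it follows that $V_n\to\rho_*\Sigma_*$ in probability. Theorem 1 finishes the proof. ∎

In Theorem 2, (7) gives $\sqrt{n_b}(\hat\theta_J-\theta_J^*)=-\sum_tU_t+o_P(1)$. The $U_t$ are martingale differences. The two displayed hypotheses are those of the martingale central limit theorem [24, Corollary 3.1], which we apply to each linear projection. ∎

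### A.4 Proof of Theorem 3

For type (I), let $\mathcal G=\sigma(X)$, $\tau=n_b^{-1/2}$ and $h=\sup_xh(P_{Y|x},Q_{Y|x})$. For type (II), let $\mathcal G$ be trivial, $\tau=n^{-1/2}$ and $h=h(P,Q)$. In either case, local means $h=o(\tau)$. Write

$$\Delta_\theta=\ell_\theta-\ell_{\theta^*},\qquad\|\Delta\|_{\mathcal G}=\mathbb E[\operatorname{sd}(\Delta\mid\mathcal G)].$$

For $Q\ll P$, boundedness of the loss makes $L_Q$ continuous, so it has a minimizer.

*Local sequences are undetectable.* We claim that the laws of a procedure's observations under $P$ and under a local $Q$ are at total variation distance $o(1)$. For type (II), this holds even for the fully labeled sample.

For type (I), stop the procedure after $T=\lceil\sqrt{n_b}/h\rceil$ queries. Given the past, each queried label has Hellinger affinity at least $1-h^2/2$ between the two laws. The stopped observations therefore have affinity at least $(1-h^2/2)^T\to1$. The procedure asks for more than $T$ labels with $P$-probability at most $n_b/T\to0$. This event is determined by the stopped observations, so its $Q$-probability also vanishes. The claim follows.

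*Part (a).* The constant sequence $P$ is local. By the claim, local $\sqrt{n_b}$-consistency forces $\operatorname{dist}(\theta^*,\arg\min L_Q)=O(n_b^{-1/2})$ along every local sequence. Hence there are $c\in(0,1)$ and $M>0$ such that, for all large $n_b$,

$$h\le c\tau\quad\Longrightarrow\quad\operatorname{dist}(\theta^*,\arg\min L_Q)\le Mn_b^{-1/2}. \tag{12}$$

Otherwise, counterexamples with $c=1/i$ and $M=i$, taken along increasing budgets, would form a local sequence violating the previous bound.

Let $\Phi(r)=\max_{\|\theta-\theta^*\|\le r}\|\Delta_\theta\|_{\mathcal G}$. Put $r=2Mn_b^{-1/2}$ and $t=c\tau$, and let $\theta$ attain the maximum. On the event $A=\{\operatorname{sd}(\Delta_\theta\mid\mathcal G)>0\}$, define

$$g=\frac{\Delta_\theta-\mathbb E[\Delta_\theta\mid\mathcal G]}{\operatorname{sd}(\Delta_\theta\mid\mathcal G)},\qquad\frac{dQ}{dP}=\frac{(1-tg)^2}{1+t^2}.$$

Off $A$, set $g=0$ and $dQ/dP=1$. The density has conditional mean one given $\mathcal G$. The conditional affinity is at least $(1+t^2)^{-1/2}\ge1-t^2/2$, so $h\le t$.

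Put $t'=2t/(1+t^2)\ge t$. Since $|\Delta_{\theta'}|\le2$ and $\mathbb E[|g^2-1|\mathbf 1_A]\le2$, every $\theta'$ satisfies

$$\big|\mathbb E_Q[\Delta_{\theta'}]-\mathbb E[\Delta_{\theta'}]+t'\,\mathbb E[g\Delta_{\theta'}]\big|\le4t^2.$$

By conditional Cauchy–Schwarz, $\mathbb E[g\Delta_{\theta'}]\le\|\Delta_{\theta'}\|_{\mathcal G}$, with equality at $\theta'=\theta$. By (12), some minimizer $\theta'$ of $L_Q$ lies within $r/2$ of $\theta^*$. Using $\mathbb E[\Delta_{\theta'}]\ge0$ and $\mathbb E[\Delta_\theta]\le Cr^2$, we get

$$-t'\Phi(r/2)-4t^2\le\mathbb E_Q[\Delta_{\theta'}]\le\mathbb E_Q[\Delta_\theta]\le Cr^2-t'\Phi(r)+4t^2.$$

Therefore

$$\Phi(r)-\Phi(r/2)\le Cr^2/t+8t.$$

For type (I), $t\asymp r$ and the right side is $O(r)$. For type (II), $t\asymp r^{2-\kappa/2}$ and the right side is $O(r^{\kappa/2})$.

Continuity in $L^2$ gives $\Phi(0+)=0$. Summing over the budgets $n_b=4^i$ and using monotonicity of $\Phi$, we obtain $\Phi(r)=O(r)$ and $\Phi(r)=O(r^{\kappa/2})$ respectively. Since $(\mathbb E\Delta_\theta)^2=O(\|\theta-\theta^*\|^4)$, these are the two conditions in (1).

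*Part (b).* If all conditional probabilities are at least $c$, then the function (3) satisfies

$$\operatorname{Var}(\Delta_\theta\mid X)\ge\tfrac c2\,u(X;\theta,\theta^*)^2.$$

Also $u(x;\theta,\theta')\le u(x;\theta,\theta^*)+u(x;\theta',\theta^*)$ and $|R|\le u\le4$. Thus (1) implies Assumptions 2 and 3. Theorem 1(a) gives $\hat\theta-\theta^*=O_P(n_b^{-1/2})$. By undetectability, the same holds under any local $Q$.

It remains to locate the minimizers $\theta$ of $L_Q$. They tend to $\theta^*$, because $L_Q\to L$ uniformly. Center $\Delta_\theta$ given $\mathcal G$ and use the identity

$$dQ-dP=2\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP})+(\sqrt{dQ}-\sqrt{dP})^2.$$

With $r=\|\theta-\theta^*\|$, Assumption 1 and conditional Cauchy–Schwarz give

$$r^2/C\le\mathbb E[\Delta_\theta]-\mathbb E_Q[\Delta_\theta]\le2h\|\Delta_\theta\|_{\mathcal G}+4h^2.$$

By (1), $r=O(h)$ for type (I), and $r=O(h^{1/(2-\kappa/2)})$ for type (II). Both are $o(n_b^{-1/2})$. ∎

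### A.5 Proof of Proposition 1

Fix a smooth $\varphi$ supported on $[-1,1]$ with $\varphi(0)=1$. For $s_0\in[\frac14,\frac34]$, consider

$$\mu_0(s)=\tfrac12+\tfrac12(s-s_0),\qquad\mu_1(s)=\mu_0(s)+\epsilon w^\beta\varphi\big((s-s_0)/w\big).$$

For a small constant $\epsilon$ and all small $w$, both belong to $\mathcal P_\beta$. Their targets are the points where they cross $\frac12$. These differ by at least $\epsilon w^\beta$, because $\mu_1'\le1$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most $Cw^{2\beta}$ times the expected number of labels in $[s_0-w,s_0+w]$. This number is at most $2nw$. If the selection ignores the labels, averaging over disjoint windows gives an $s_0$ for which it is at most $8n_bw$.

Take $w=n^{-1/(2\beta+1)}$ in the first case and $w=n_b^{-1/(2\beta+1)}$ in the second. The divergence is then bounded. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Applying this to the test that picks the target closer to $\hat\theta$ proves the result. ∎

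### A.6 Proof of Proposition 2

Differentiating under the integral gives

$$\nabla L(\theta)=\mathbb E\big[Z\,(2\mu(Z^\top\theta,X')-1)\,p(Z^\top\theta\mid X')\big].$$

Hence $L$ has bounded third derivatives, and Assumption 1 holds with $\omega(r)=Cr$. We have $|R|\le Cu$, and the classifiers disagree with probability $O(r)$. Assumptions 2 and 3 therefore hold with $\kappa=1$. The stated tuning satisfies (5).

In the last round, let $I=\mathbf 1\{|S-Z^\top\theta^{(0)}|\le\delta|Z^\top v_j|\}/(2\delta)$. Almost surely,

$$a=u_0I,\qquad|D|=I,\qquad|G|=2|Y-f|I.$$

For bounded $g$ continuous in $s$, Lemma 2 and dominated convergence give $\mathbb E[Ig]\to\int g\,d\nu$ in probability. Moreover, $\rho\,\mathbb E[D^2+G^2]=O_P(\rho/\delta)=o_P(1)$. Since $\rho/\pi^\circ=\max\{\rho,\mathbb E[a]/a\}$ and $N/n\to1$,

$$V_n=\mathbb E[a]\,\mathbb E[G^2/a]+o_P(1)\to V_*$$

in probability. Theorem 1 gives the first claim. The perturbed distributions satisfy the assumptions uniformly, and their regression functions, targets and Hessians converge to the original ones. The same argument gives the second claim.

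For the lower bound, put $t=n_b^{-1/2}$. The perturbation adds $2t\,\mathbb E[Z\operatorname{sign}(Z^\top v_*)\,\sigma p]$ to $\nabla L(\theta)$, with $\sigma p$ evaluated at $s=Z^\top\theta$. By the first-order condition, coordinate $j$ of the target moves by $-t\Gamma+o(t)$, where $\Gamma=2\int\sigma\,d\nu$.

Each label contributes divergence $t^2/2+O(t^3)$, uniformly in $x$. For any procedure, the divergence between the two laws of the observations is thus at most $\frac12+o(1)$. Under these laws, $\sqrt{n_b}(\hat\theta_j-\theta_j^*)$ converges to $\mathcal N(0,V)$ and $\mathcal N(-\Gamma,V)$ respectively. Divergence does not increase under data processing and is lower semicontinuous under weak convergence. Hence $\Gamma^2/(2V)\le\frac12$, which is the claimed bound. ∎
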